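# Network Revenue Management with Demand Learning: Tight Separate Regret Bounds for Revenue and Fair Resource-Consumption Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lyu, Wang and Zhou (2022) give a pricing policy for unknown linear demand that has $\widetilde O(\sqrt T)$ regret for the *sum* of revenue and a fairness regularizer. We determine how far this guarantee can be strengthened to one for *each* term. With uniformly strongly concave revenue and a strictly feasible price, the minimax rate is $\widetilde\Theta(T^{3/4})$, already for two products and max-min fairness. Without uniform concavity it is linear. If the optimal prices are interior, the rate for realized regrets is $\widetilde\Theta(T^{2/3})$. The rate for expected regrets is then $\widetilde\Theta(T^{2/3})$ for general concave regularizers, but $\widetilde\Theta(\sqrt T)$ for polyhedral ones. We attain the last rate by exploring for a heavy-tailed random time, and we prove that heavy tails are necessary. In particular, any policy whose $\widetilde O(\sqrt T)$ guarantee holds with probability $1-O(1/T)$, including that of Chen et al., can lose $\widetilde\Omega(T^{3/4})$ in expected revenue or in expected fairness.

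## 1. Introduction

In price-based network revenue management (NRM), a seller prices products that draw on shared resources. Chen et al. (2022) study a seller who must learn the demand function and also wants the resources to be consumed evenly. They add a concave balancing regularizer to the revenue and prove $\widetilde O(\sqrt T)$ regret for the sum. Their aim is to achieve both goals at once, and their experiments report the two terms separately.

A bound on the sum lets a gain in one term hide a loss in the other. This matters in both of their applications.

**Retailing.** Revenue goes to the retailer, while the regularizer measures how suppliers are treated. Extra revenue does not compensate a supplier whose orders fall short.

**Cloud computing.** The regularizer measures load, and hence service quality. A provider may be held to its revenue plan and to its service plan separately.

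We therefore ask how closely a learning policy can match *both* the revenue and the fairness of the optimal plan. With known demand, posting the optimal price matches both within $O(\sqrt T)$. Our main contribution is to find the corresponding rates under demand learning, up to logarithmic factors (Theorems 1–3).

### 1.1. Main technical challenges

Near an interior optimum, a persistent price error of size $T^{-1/4}$ may cost only $\sqrt T$ in the sum, yet move each term by $T^{3/4}$. This observation does not settle the question, for two reasons.

1. Errors of opposite signs cancel in expectation, and a randomized policy can arrange such cancellation on purpose. Lower bounds on estimation error do not rule this out.
2. Standard debiasing methods extrapolate from their estimates. An extrapolated plan may cross a kink of the regularizer or an inventory constraint, where the loss is of first order and does not cancel.

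### 1.2. Our contributions

The *ex-ante* regret is the larger of the two expected regrets. The *ex-post* regret is the expected value of the larger realized regret. We obtain the following rates, with logarithms suppressed. Each upper bound holds for every network covered by its row. Each lower bound holds for a fixed network with at most two products.

| Assumptions (cumulative) | Ex ante | Ex post |
|---|---|---|
| Those of Chen et al. (2022) | $T$ | $T$ |
| Uniform strong concavity and strict feasibility | $T^{3/4}$ | $T^{3/4}$ |
| Interior optimal prices | $T^{2/3}$ | $T^{2/3}$ |
| Polyhedral regularizer | $T^{1/2}$ | $T^{2/3}$ |

First, we show that a policy's expected behavior, on the paths where it gathers limited information, is nearly a polynomial of degree $O(\log T)$ in the unknown parameter. The optimal fair plan has a kink in that parameter, which such a polynomial cannot follow. This gives the $T^{3/4}$ lower bound.

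Second, we debias in barycentric coordinates, using lower confidence bounds. With high probability the random plan stays in the smallest simplex containing the unknown optimum, so it crosses no kink. Expected revenue, expected fairness and the expected consumption of *every* resource are then within $\widetilde O(\sqrt T)$ of their targets. No nondegeneracy condition is needed.

Finally, we show that this accuracy carries risk. Any policy with $\widetilde O(\sqrt T)$ ex-ante regret must, in the worst case, lose at least $H$ with probability $\widetilde\Omega(\sqrt T/H)$, for all $H$ from $\sqrt T$ to $T/\mathrm{polylog}\,T$. This is the heaviest tail that Markov's inequality permits.

### 1.3. Related Works

Three streams of literature bear on our results.

**Regularized allocation and pricing.** Balseiro et al. (2021) and Ma et al. (2022) study regularized online allocation. Like Chen et al. (2022), they bound the regret of the combined objective. Ao et al. (2026) study revenue regret in resource-constrained pricing. Agrawal and Devanur (2019) control both reward and constraint violation when the constraint is given, and our policy for the second row is their optimistic method. In our problem the fairness level to be met is itself unknown. To our knowledge, minimax rates for the two terms separately have not been established before.

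**Regret versus inference.** The $\Omega(\sqrt T)$ pricing bound based on an uninformative price is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Simchi-Levi and Wang (2023) study trade-offs among revenue, elasticity estimation and tail risk under linear demand. Theorem 2(d) adapts these ideas, and it is the part of our work closest to existing results. Our other bounds concern bias and require different arguments.

**Debiasing and its limits.** Randomized telescoping was developed by Rhee and Glynn (2015) and Blanchet and Glynn (2015). Asi et al. (2021) use it to estimate the minimizer of a strongly convex function with small bias. We also need the estimate to be feasible and nearly optimal, because it is implemented. Preserving nonnegativity through monotone approximations is an idea from Bernoulli factories (Nacu and Peres 2005). Hirano and Porter (2012) show that nondifferentiability obstructs unbiased estimation. Lepski et al. (1999) and Cai and Low (2011) use polynomial approximation of $|x|$ in lower bounds. We apply that idea when the amount of information is chosen adaptively and paid for in regret.

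### 1.4. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_\infty$ for the largest absolute row sum, and $u_+=\max\{u,0\}$. The positive constants $c,C$ may change from line to line. They depend only on the network and on the parameters $\kappa,\rho$ defined below. All statements are for $T$ larger than such a constant. A tilde hides powers of $\log T$.

### 1.5. Organization

Section 2 gives the model. Sections 3 and 4 present our algorithm, and Section 5 constructs the hard instances. Section 6 states the main results and Section 7 concludes. All proofs are in the E-Companion.

## 2. Model Description and Assumptions

There are $N$ products, $M$ resources and $T$ periods. The consumption matrix is $A\in\mathbb R_+^{M\times N}$ and the initial inventory is $T\gamma$, with $\gamma>0$. In period $t$ the seller posts $p_t\in\mathcal P=[\underline p,\bar p]^N$, possibly at random, and observes the demand $d_t$. Mean demand and mean revenue are
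$$D(p)=\alpha+Bp,\qquad r(p)=p^\top D(p),$$
where $\vartheta=(\alpha,B)$ is unknown.

Selling stops once some resource has fewer than $\|A\|_\infty\bar d$ units left, where $\bar d$ bounds demand. Let $\tau\le T$ be the number of selling periods. Inventory never runs low in our hard instances, so the form of the stopping rule plays no role in the lower bounds.

### 2.1. Balancing Regularizer: Assumptions and Examples

**Assumption 1.** The regularizer $\phi:\mathbb R^M\to\mathbb R$ is concave and Lipschitz.

A concave Lipschitz function on a smaller convex domain extends to one on $\mathbb R^M$. We call $\phi$ *polyhedral* if it is a minimum of finitely many affine functions. All four examples of Chen et al. (2022) are polyhedral: weighted max-min fairness, group max-min fairness, range fairness and load balancing.

### 2.2. Model Assumptions and Performance Measure

The *network* $(A,\gamma,\mathcal P,\phi,\bar d,L_B)$ and the horizon are known. An *instance* specifies $\vartheta$ and the law of $d_t$ given $p_t$ and the past prices and demands.

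**Assumption 2.** This law is supported on $[0,\bar d]^N$ and has mean $D(p_t)$. Each row of $[B\,|\,\alpha]$ has norm at most $L_B$, and $z^\top Bz<0$ for $z\ne0$. The fluid problem
$$\max\{r(p)+\phi(AD(p)):\ p\in\mathcal P,\ AD(p)\le\gamma\}$$
is feasible.

Let $p^*$ be its unique solution and let $x^*=D(p^*)$.

**Definition 1.** Fix known constants $\kappa,\rho>0$. An instance is *regular* if $z^\top Bz\le-\kappa\|z\|^2$ for all $z$, and $AD(p)\le\gamma-\rho\mathbf 1$ for some $p\in\mathcal P$. A regular instance is *interior* if $\mathcal P$ contains the ball of radius $\rho$ around $p^*$.

Inventory constraints may bind in an interior instance. The *revenue regret* and the *fairness regret* are the random variables
$$U=Tr(p^*)-\sum_{t\le\tau}r(p_t),\qquad V=T\phi(Ax^*)-T\phi\Big(\frac1T\sum_{t\le\tau}Ad_t\Big).$$
Chen et al. (2022) bound $\mathcal R=\mathbb E[U+V]$. We study
$$\mathcal S^{\rm ante}=\max\{\mathbb EU,\mathbb EV\},\qquad \mathcal S^{\rm post}=\mathbb E\max\{U,V,0\}.$$
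These satisfy $\mathcal R\le2\mathcal S^{\rm ante}\le2\mathcal S^{\rm post}\le CT$.

Our policies do not consult the inventory, so in the analysis we let them continue until period $T$. The next proposition accounts for stopping.

**Proposition 1.** *Let $q\in\mathcal P$ be any random vector with $AD(q)\le\gamma$. Then*
$$\mathbb E\Big|\sum_{t\le\tau}r(p_t)-Tr(q)\Big|+\mathbb E\Big\|\sum_{t\le\tau}d_t-TD(q)\Big\|\le C\Big(\sqrt T+\mathbb E\sum_{t\le T}\|p_t-q\|\Big).$$

Taking $p_t=q=p^*$ gives $\mathcal S^{\rm post}\le C\sqrt T$. Thus every rate above $\sqrt T$ in our table is caused by learning.

## 3. Probe-and-Track Algorithm with Demand Learning

For interior instances we plan in terms of demand rates. Define the known polytope $K=\{x\in[0,\bar d]^N:Ax\le\gamma\}$. Let $\Theta$ be the compact convex set of parameters with row norms at most $L_B$ and $z^\top Bz\le-\kappa\|z\|^2$ for all $z$. For $\vartheta\in\Theta$, put
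$$g_\vartheta(x)=x^\top B^{-1}(x-\alpha),\qquad G_\vartheta(x)=g_\vartheta(x)+\phi(Ax),\qquad x(\vartheta)=\arg\max_{x\in K}G_\vartheta(x).$$
Here $g_\vartheta(x)$ is the revenue at demand rate $x$. We write $g$ when $\vartheta$ is the true parameter.

**Lemma 1.** *For $\vartheta,\vartheta'\in\Theta$,*
$$\|x(\vartheta)-x(\vartheta')\|\le C\|\vartheta-\vartheta'\|,\qquad G_\vartheta(x(\vartheta))-G_\vartheta(x(\vartheta'))\le C\|\vartheta-\vartheta'\|^2.$$
*For an interior instance, $x(\vartheta)=x^*$, and $B^{-1}(x-\alpha)\in\mathcal P$ whenever $\|x-x^*\|\le\kappa\rho$.*

A *probing cycle* posts the corner $\underline p\mathbf 1$ of $\mathcal P$ and its $N$ neighboring corners, once each. After $m$ cycles, we fit the affine function through the $N+1$ average demand vectors. Projecting its coefficients onto $\Theta$ gives $\hat\vartheta_m$.

Consider a run that only probes. By the Azuma–Hoeffding inequality and a union bound, there is a known $C_0$ such that the event
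$$\mathcal E=\big\{\|\hat\vartheta_m-\vartheta\|\le C_0\sqrt{(\log T)/m}\ \text{ for all }1\le m\le T/(N+1)\big\}$$
has probability at least $1-1/T$. We regard the policy's probing data as an initial segment of this run, which is independent of the policy's own randomization.

> **Algorithm 1 (Probe and track).**
> 1. Probe for $n\le T$ periods and compute a target $X\in K$.
> 2. Choose any $p_{n+1}\in\mathcal P$. For $k=1,2,\dots$, post $p_{n+k}$, observe $d_{n+k}$, and set
> $$p_{n+k+1}=\mathrm{Proj}_{\mathcal P}\Big(p_{n+k}+\frac{d_{n+k}-X}{\kappa k}\Big).$$

The second step is the iteration of Robbins and Monro (1951). It reduces our problem to the choice of $n$ and $X$.

**Lemma 2.** *Suppose that the instance is interior and $\mathbb P(\|X-x^*\|>\kappa\rho)\le1/T$. Then each of*
$$\mathbb E\big|U-T(g(x^*)-g(X))\big|,\quad \mathbb E\big|V-T(\phi(Ax^*)-\phi(AX))\big|,\quad \mathbb E\Big\|\sum_{t\le\tau}d_t-TX\Big\|$$
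*is at most $C(\mathbb En+\sqrt T)$.*

The simplest choice is the *plug-in target* $X=x(\hat\vartheta_m)$, for a fixed number $m$ of cycles. It gives the optimal ex-post rate. The ex-ante rate $\sqrt T$ needs a target with much smaller bias.

## 4. Multilevel Target and its Closed-form Weights

Let $\phi$ be polyhedral. Cut $K$ along the hyperplanes on which two affine pieces of $x\mapsto\phi(Ax)$ agree, and take the barycentric subdivision. This triangulates $K$ so that $\phi(Ax)$ is affine on every simplex.

For each vertex $v$, let $\beta_v$ be the function that is affine on every simplex, equals $1$ at $v$, and vanishes at the other vertices. Each $\beta_v$ is Lipschitz on $K$, and
$$x=\sum_v\beta_v(x)\,v,\qquad \sum_v\beta_v(x)=1.$$
The vertices with $\beta_v(x^*)>0$ span the smallest simplex $K^*$ containing $x^*$.

Set $m_\ell=2^\ell\lceil\sqrt{T\log T}\rceil$, $\hat x_\ell=x(\hat\vartheta_{m_\ell})$ and $e_\ell=C_1\sqrt{(\log T)/m_\ell}$. By Lemma 1, we can choose $C_1$ so that on $\mathcal E$,
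$$|\beta_v(\hat x_\ell)-\beta_v(x^*)|\le e_\ell\quad\text{for all }v\text{ and }\ell.\tag{1}$$
Let $\bar\ell$ be the largest integer with $2^{\bar\ell}\le c_0\sqrt{T/\log T}$, where $c_0$ is a small constant.

> **Algorithm 2 (Multilevel target).**
> 1. Draw $J\in\{0,\dots,\bar\ell\}$ with $\mathbb P(J\ge\ell)=2^{-\ell}$. Probe for $m_J$ cycles, so $n=(N+1)m_J$.
> 2. For $\ell\le J$, compute the lower confidence bounds $b_{v,\ell}=\max_{k\le\ell}(\beta_v(\hat x_k)-e_k)_+$.
> 3. Choose $v_0\in\arg\max_v\beta_v(\hat x_0)$ and set
> $$w_v=b_{v,0}+\sum_{\ell=1}^J2^\ell(b_{v,\ell}-b_{v,\ell-1})\quad(v\ne v_0),\qquad w_{v_0}=1-\sum_{v\ne v_0}w_v.$$
> 4. Return $X=\sum_vw_vv$ if $w_{v_0}\ge0$, and $X=\hat x_0$ otherwise.

The factors $2^\ell$ make the expected weights as accurate as if we had probed for $\Theta(T)$ periods. The lower confidence bounds ensure that, on $\mathcal E$, vertices outside $K^*$ get weight zero. The algorithm never has to identify $K^*$.

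**Lemma 3.** *For a sufficiently small $c_0$ and every interior instance, $n\le T$, $X\in K$ and $\mathbb En\le C\sqrt T\log^{3/2}T$. On $\mathcal E$, we have $X\in K^*$, $\|X-x^*\|\le\kappa\rho$, and*
$$\|\mathbb E_JX-x^*\|+\mathbb E_J\|X-x^*\|^2\le CT^{-1/2}\log^{3/2}T,$$
*where $\mathbb E_J$ averages over $J$ with the probing run fixed.*

## 5. Hard Instances

In each hard family, the only noise is a sign $\xi_t\in\{-1,1\}$ with conditional mean $\theta h(p_t)$. The function $h$ is known, the scalar $\theta$ is unknown, and $|\theta h|\le1/2$. The demand is a known function of $(p_t,\xi_t)$. We call $I=\sum_{t\le T}h(p_t)^2$ the *information*. A *statistic* is a function of the signs and the policy's randomization.

**Lemma 4.** *Fix any policy.*

*(a) The total variation distance satisfies $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le|\theta|\sqrt{\mathbb E_0I}$.*

*(b) Let $1\le n\le T$, and suppose that the family contains all $|\theta|\le1/(2\sqrt n)$. For every statistic $Y$ with $|Y|\le2$ and every $\lambda\ge1/2$,*
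$$\max_{|\theta|\le1/(2\sqrt n)}\big|\mathbb E_\theta[Y\mathbf 1\{I\le n\}]-\lambda\theta_+\big|\ge\frac{c\lambda}{\sqrt n\log T}.$$

All our examples use $A$ equal to the identity, $\gamma=10\cdot\mathbf 1$, $\bar d=8$, $L_B=10$, $\kappa=1/2$ and $\rho=1/4$. Hence $\tau=T$ under every policy. Examples 1–3 have
$$N=M=2,\qquad\mathcal P=[\tfrac12,\tfrac52]^2,\qquad\phi(s)=\min\{s_1,s_2\}.$$
In the displays below, subscripts index products.

**Example 1: A Nearly Flat Objective.** Let $\epsilon=T^{-2}$, $h\equiv1$, $\theta\in\{0,5\epsilon\}$, and
$$d_1=1+p_2-\epsilon p_1+\xi,\qquad d_2=3-p_1-\epsilon p_2.$$

**Example 2: A Binding Price Cap.** Let $\epsilon=T^{-1/4}$, $h\equiv1$, $|\theta|\le\epsilon^2/2$, $z=p-(\frac52,1)$, and
$$d_1=\tfrac{9-5\epsilon}2-z_1-(1-\epsilon)z_2-\xi,\qquad d_2=\tfrac{9-5\epsilon}2-z_2.$$
The first optimal price sits at its cap. The second price moves the two demands almost equally, so correcting an imbalance $\theta>0$ takes a price change of $\theta/\epsilon$.

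**Example 3: Two Independent Products.** Let $|\theta|\le1/8$, $z=p-(2,1)$, $h=z_1$, and
$$d_1=2-z_1+\xi,\qquad d_2=2-z_2.$$
This family does not depend on $T$. The optimal plan equalizes the two demands exactly when $\theta\ge0$.

**Example 4: A Regularizer with Nearby Kinks.** Let $N=M=1$ and $\mathcal P=[\frac12,2]$. Let $\phi$ be continuous with $\phi(0)=0$. Its slope is $1$ below $2$, is $j/(j+1)$ on $(2+2^{-j-1},2+2^{-j})$ for each $j\ge1$, and is $0$ above $5/2$. This function is concave, $1$-Lipschitz and independent of $T$.

Choose $j$ with $\eta:=2^{-j-1}\in(\frac12T^{-1/3},T^{-1/3}]$. Put $s_0=2+\eta$, $\sigma=j/(j+1)$ and $z=p-(s_0-\sigma)$. Let $h=z$, $\theta\in\{0,-2\eta/s_0\}$, and $d=s_0-z+\xi$.

The formulas show directly that all four families satisfy Assumption 2 and that Examples 2–4 are regular. The optimal prices computed in Section EC.4 show that Examples 3 and 4 are interior. Both regularizers are nonnegative on $[0,\gamma]$, as Chen et al. (2022) require.

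## 6. Main Results

**Theorem 1 (Upper bounds).** *Fix any network.*

*(a) There is a policy with $\mathcal S^{\rm post}\le CT^{3/4}\sqrt{\log T}$ on all regular instances.*

*(b) For any integer $m\in[\sqrt T,T^{2/3}]$, Algorithm 1 with the plug-in target satisfies, on all interior instances,*
$$\mathcal R\le Cm\log T,\qquad\mathcal S^{\rm post}\le CT\sqrt{(\log T)/m}.$$

*(c) If $\phi$ is polyhedral, Algorithm 1 with the multilevel target satisfies, on all interior instances,*
$$|\mathbb EU|+|\mathbb EV|+\Big\|\mathbb E\sum_{t\le\tau}Ad_t-TAx^*\Big\|\le C\sqrt T\log^{3/2}T.$$

For a given policy, a subscript $i$ on $\mathcal R$ or $\mathcal S$ denotes the supremum over the instances of Example $i$.

**Theorem 2 (Lower bounds).** *Every policy satisfies:*

*(a) $\mathcal S_1^{\rm ante}\ge T-1$.*

*(b) $\mathcal S_2^{\rm ante}\ge cT^{3/4}/\log T$.*

*(c) $\mathcal S_4^{\rm ante}\ge cT^{2/3}/\log^2T$.*

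*(d) $\mathcal R_3\ge c\sqrt T$ and $\mathcal S_3^{\rm post}\ge cT/\sqrt{\mathcal R_3}$. Hence $\mathcal S_3^{\rm ante}\ge c\sqrt T$ and $\mathcal S_3^{\rm post}\ge cT^{2/3}$.*

These two theorems establish the table in Section 1.2. Theorems 1(b) and 2(d) also give the whole trade-off between $\mathcal R$ and $\mathcal S^{\rm post}$. The next theorem shows why Algorithm 2 must occasionally probe for a very long time.

**Theorem 3 (Heavy tails are necessary).** *There are constants $c_1,c_2,c_3>0$ with the following property. Fix any policy and let $S=\mathcal S_3^{\rm ante}$. If $\sqrt T\le H\le c_1\big(T/(S\log T)\big)^2$, then some instance of Example 3 has*
$$\mathbb P(U+V\ge H)\ \ge\ \frac{c_2T}{SH\log^2T}\ \ge\ \frac{c_3}{\sqrt T}.$$

**Corollary 1.** *Let $H\ge\sqrt T$. If a policy has $\mathbb P(U+V\ge H)<c_3/\sqrt T$ on every instance of Example 3, then $\mathcal S_3^{\rm ante}\ge cT/(\sqrt H\log T)$. In particular, the primal-dual UCB policy of Chen et al. (2022) has $\mathcal S_3^{\rm ante}=\widetilde\Omega(T^{3/4})$.*

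**Remark 1.** Corollary 1 is consistent with the theorem of Chen et al. Their policy loses $\widetilde\Omega(T^{3/4})$ in one term and recovers nearly all of it in the other. On the same family, Theorem 1(c) keeps both expected terms within $\widetilde O(\sqrt T)$ of their targets.

## 7. Conclusion

Square-root regret for regularized revenue does not carry over to revenue and fairness separately. For realized outcomes, no policy achieves it. In expectation it is achievable when the optimal prices are interior and the regularizer is polyhedral. Neither condition can be dropped, and the seller must accept a heavy-tailed loss.

Our bounds concern the dependence on $T$ for a fixed network, and they leave logarithmic gaps. The triangulation in Algorithm 2 may be exponentially large in $N$. We do not know whether Theorem 1(c) holds with constants and running time polynomial in the size of the network.

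---

# E-Companion

## EC.1. Some Useful Technical Lemmas

**Lemma EC.1 (Bernstein 1914).** *There is a universal $c_B>0$ such that, for every $k\ge1$, every polynomial $f$ of degree at most $k$ satisfies $\max_{|u|\le1}\big||u|-f(u)\big|\ge c_B/k$.*

The next lemma follows from Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), applied to each product.

**Lemma EC.2.** *Let $\tilde p=(p,1)$ and $\Lambda_t=\mathbf I+\sum_{s<t}\tilde p_s\tilde p_s^\top$. Let $\hat D_t$ be the ridge estimate of $D$, with unit penalty, from the periods before $t$. For a suitable known $C_2$, put $\Delta_t(p)=C_2\sqrt{(\log T)\,\tilde p^\top\Lambda_t^{-1}\tilde p}$. Under any policy, with probability at least $1-1/T$,*
$$\|\hat D_t(p)-D(p)\|\le\Delta_t(p)\quad\text{for all }t\le T\text{ and }p\in\mathcal P.$$
*Moreover, $\sum_{t\le T}\Delta_t(p_t)\le C\sqrt T\log T$ always.*

## EC.2. Proofs Omitted in Sections 2–5

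### Proof of Proposition 1

Let
$$Z=\sum_{t\le T}\|p_t-q\|+\max_{t\le T}\Big\|\sum_{s\le t}(d_s-D(p_s))\Big\|.$$
Since $r$ and $D$ are Lipschitz on $\mathcal P$, for every $t\le T$ we have
$$\Big|\sum_{s\le t}r(p_s)-tr(q)\Big|+\Big\|\sum_{s\le t}d_s-tD(q)\Big\|\le CZ.$$
If $\tau<T$, then some resource $i$ satisfies
$$T\gamma_i-\|A\|_\infty\bar d<\sum_{s\le\tau}(Ad_s)_i\le\tau\gamma_i+CZ.$$
Hence $T-\tau\le C(Z+1)$, and both deviations in the proposition are at most $C(Z+1)$. By Doob's inequality, the maximum in $Z$ has expectation at most $C\sqrt T$. ∎

### Proof of Lemma 1

For $\vartheta\in\Theta$, the operator norm of $B^{-1}$ is at most $1/\kappa$. For $y=Bz$,
$$y^\top B^{-1}y=z^\top Bz\le-\kappa\|y\|^2/(NL_B^2).$$
So $G_\vartheta$ is strongly concave, uniformly over $\Theta$. The identity $B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}$ gives $\|\nabla g_\vartheta-\nabla g_{\vartheta'}\|\le C\|\vartheta-\vartheta'\|$ on $K$.

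Write $x=x(\vartheta)$ and $x'=x(\vartheta')$. Since $G_{\vartheta'}(x')\ge G_{\vartheta'}(x)$,
$$c\|x-x'\|^2\le G_\vartheta(x)-G_\vartheta(x')\le(g_\vartheta-g_{\vartheta'})(x)-(g_\vartheta-g_{\vartheta'})(x')\le C\|\vartheta-\vartheta'\|\,\|x-x'\|.$$
Both inequalities of the lemma follow.

Now let the instance be interior. If $\|x-x^*\|\le\kappa\rho$, then $B^{-1}(x-\alpha)$ is within $\rho$ of $p^*$, so it lies in $\mathcal P$. Thus every point of $K$ near $x^*$ is the mean demand at a feasible price. It follows that $x^*$ is a local maximizer of $G_\vartheta$ on $K$, and by concavity a global one. ∎

### Proof of Lemma 2

Condition on the history at the end of probing, and suppose that $\|X-x^*\|\le\kappa\rho$. Then $q=B^{-1}(X-\alpha)$ lies in $\mathcal P$, with $D(q)=X$ and $r(q)=g(X)$.

Let $a_k$ be the conditional expectation of $\|p_{n+k}-q\|^2$, and let $\Gamma=N\bar d^2/\kappa^2$. Projection is nonexpansive, and $(p-q)^\top(D(p)-X)\le-\kappa\|p-q\|^2$. Therefore
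$$a_{k+1}\le(1-2/k)a_k+\Gamma/k^2.$$
This gives $a_2\le\Gamma$ and, by induction, $a_{k+1}\le\Gamma/k$.

If instead $\|X-x^*\|>\kappa\rho$, set $q=p^*$. This event has probability at most $1/T$, so it contributes at most $C$ to each expectation. Thus $\mathbb E\sum_t\|p_t-q\|\le C(\mathbb En+\sqrt T)$. Proposition 1 and the Lipschitz property of $\phi$ finish the proof. ∎

### Proof of Lemma 3

The bounds $b_{v,\ell}$ are nonnegative and nondecreasing in $\ell$. So $w_v\ge0$ for $v\ne v_0$, and $X\in K$ in both cases of the last line of Algorithm 2. The definitions give
$$m_{\bar\ell}\le2c_0T,\qquad e_0^2\le C_1^2\sqrt{\frac{\log T}T},\qquad 2^{\bar\ell}e_0^2\le c_0C_1^2,\qquad e_{\bar\ell}^2\le\frac{2C_1^2\log T}{c_0T},\qquad\mathbb E2^J\le\bar\ell+1.\tag{2}$$
The claims about $n$ follow when $c_0\le1/(2N+2)$.

Now work on $\mathcal E$, and write $\beta_v^*=\beta_v(x^*)$. By (1),
$$\beta_v^*-2e_\ell\le b_{v,\ell}\le\beta_v^*.\tag{3}$$
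Hence $b_{v,\ell}-b_{v,\ell-1}\le2e_{\ell-1}$, and for $v\ne v_0$,
$$|w_v-\beta_v^*|\le2e_0+\sum_{\ell=1}^J2^{\ell+1}e_{\ell-1}\le12\cdot2^{J/2}e_0.$$
Both sets of weights sum to one. Therefore, with constants that do not depend on $c_0$,
$$\sum_v|w_v-\beta_v^*|\le C2^{J/2}e_0\le C\sqrt{c_0}.\tag{4}$$

At most $N+1$ of the numbers $\beta_v(\hat x_0)$ are nonzero, so $\beta^*_{v_0}\ge1/(N+1)-e_0$. For small $c_0$ it follows that $\beta_{v_0}^*>0$, that $w_{v_0}\ge0$, and that $\|X-x^*\|\le\kappa\rho$. If $\beta_v^*=0$, then $v\ne v_0$, and (3) forces $w_v=0$. Thus $X\in K^*$.

Since $\mathbb P(J\ge\ell)=2^{-\ell}$, the sum defining $w_v$ telescopes in expectation. That is, $\mathbb E_Jw_v=b_{v,\bar\ell}$ for $v\ne v_0$. By (3), $\|\mathbb E_JX-x^*\|\le Ce_{\bar\ell}$. By (4), $\mathbb E_J\|X-x^*\|^2\le Ce_0^2\,\mathbb E2^J$. Substituting (2) completes the proof. ∎

### Proof of Lemma 4

(a) By the chain rule,
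$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=-\tfrac12\,\mathbb E_0\sum_t\log\big(1-\theta^2h(p_t)^2\big)\le\theta^2\,\mathbb E_0I.$$
Now apply Pinsker's inequality.

(b) Let $a=1/(2\sqrt n)$. Put $h_t=h(p_t)$ if $\sum_{s\le t}h(p_s)^2\le n$, and $h_t=0$ otherwise. Then $h_t$ is determined before $\xi_t$ is drawn, and $\sum_th_t^2\le n$. For complex $\zeta$, define
$$L_t(\zeta)=\prod_{s\le t}(1+\zeta h_s\xi_s),\qquad f(\zeta)=\mathbb E_0\big[Y\mathbf 1\{I\le n\}L_T(\zeta)\big].$$
On the event $\{I\le n\}$, $L_T(\theta)$ is the likelihood ratio $d\mathbb P_\theta/d\mathbb P_0$. So the polynomial $f$ satisfies $f(\theta)=\mathbb E_\theta[Y\mathbf 1\{I\le n\}]$ for $\theta\in[-a,a]$.

Under $\mathbb P_0$, the conditional mean of $|1+\zeta h_t\xi_t|^2$ is $1+|\zeta|^2h_t^2$. Hence $|L_t(\zeta)|^2\exp(-|\zeta|^2\sum_{s\le t}h_s^2)$ is a supermartingale, and $\mathbb E_0|L_T(\zeta)|^2\le e^{|\zeta|^2n}$. It follows that $|f|\le2\sqrt e<4$ on the disc $|\zeta|\le2a$.

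By Cauchy's estimates, the $j$th coefficient of $f$ has modulus at most $4(2a)^{-j}$. So on $[-a,a]$, $f$ is within $4\cdot2^{-k}$ of its Taylor polynomial of degree $k$. Since $\theta_+=(\theta+|\theta|)/2$, Lemma EC.1 gives
$$\max_{|\theta|\le a}|f(\theta)-\lambda\theta_+|\ge\frac{c_B\lambda a}{2k}-4\cdot2^{-k}.$$
Take $k=\lceil\log_2T\rceil$. The last term is at most $4/T$, which is negligible because $\lambda a\ge1/(4\sqrt T)$. ∎

## EC.3. Proof of Theorem 1

### Step I: Regular Instances

In period $t$, choose $(p_t,x_t)$ to maximize $p^\top x+\phi(Ax)$ subject to
$$p\in\mathcal P,\qquad Ax\le\gamma,\qquad\|x-\hat D_t(p)\|\le\Delta_t(p).$$
Post $p_t$, or any price if this program is infeasible.

Let $F(p)=r(p)+\phi(AD(p))$. On the event of Lemma EC.2, the pair $(p^*,x^*)$ is feasible. Hence
$$p_t^\top x_t+\phi(Ax_t)\ge F(p^*),\qquad\|x_t-D(p_t)\|\le2\Delta_t(p_t).\tag{5}$$

By strict feasibility, there is $\mu\ge0$ such that $p^*$ maximizes $\mathcal L(p)=F(p)+\mu^\top(\gamma-AD(p))$ over $\mathcal P$, with value $F(p^*)$. Evaluating $\mathcal L$ at the strictly feasible price gives $\|\mu\|\le C$. Strong concavity, (5) and $Ax_t\le\gamma$ now yield
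$$\kappa\|p_t-p^*\|^2\le F(p^*)-\mathcal L(p_t)\le C\Delta_t(p_t).$$
By the Cauchy–Schwarz inequality and Lemma EC.2, $\sum_t\|p_t-p^*\|\le CT^{3/4}\sqrt{\log T}$ on this event. Its complement adds at most $C$ to the expectation. Proposition 1 with $q=p^*$ proves (a).

### Step II: The Plug-in Target

On $\mathcal E$, Lemma 1 gives
$$\|X-x^*\|\le C\sqrt{(\log T)/m}\le\kappa\rho,\qquad G_\vartheta(x^*)-G_\vartheta(X)\le C(\log T)/m.$$
By Lemma 2,
$$\mathcal R\le C\Big(m+\sqrt T+\frac{T\log T}m\Big),\qquad\mathcal S^{\rm post}\le C\Big(m+\sqrt T+T\sqrt{\frac{\log T}m}\Big).$$
For $\sqrt T\le m\le T^{2/3}$, these bounds imply (b).

### Step III: The Multilevel Target

On $\mathcal E$, both $X$ and $x^*$ lie in $K^*$, where $\phi(Ax)$ is affine. The function $g$ is quadratic. Therefore
$$|\mathbb E_J\phi(AX)-\phi(Ax^*)|+|\mathbb E_Jg(X)-g(x^*)|\le C\big(\|\mathbb E_JX-x^*\|+\mathbb E_J\|X-x^*\|^2\big).$$
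The complement of $\mathcal E$ has probability at most $1/T$. Lemmas 2 and 3 now bound all three terms in (c). ∎

## EC.4. Proof of Theorem 2

### Step I: Decomposing the Two Regrets

This step applies to Examples 1–3. For $\nu\in[0,1]$, let $\psi=\nu D_1+(1-\nu)D_2$, so that $\psi\ge\phi(D)$. Suppose that a price maximizes $r+\psi$ over $\mathcal P$ and that $\psi=\phi(D)$ at that price. Then this price is $p^*$, and we say that $\nu$ *certifies* it. In that case define
$$Q=\sum_t\big[(r+\psi)(p^*)-(r+\psi)(p_t)\big]\ge0,\qquad W=\sum_t\big[\psi(p^*)-\psi(p_t)\big],$$
and let $\Xi=\sum_t(d_{t,1}-D_1(p_t))$. We have $\mathbb E\Xi=0$ and $\mathbb E|\Xi|\le\sqrt T$.

The second product has no noise, and a minimum is at most a weighted average. Hence
$$U=Q-W,\qquad V\ge W-\nu\Xi.\tag{6}$$
It follows that
$$\mathbb EQ\le\mathcal R\le2\mathcal S^{\rm ante},\qquad|\mathbb EW|\le\mathcal S^{\rm ante},\qquad\mathbb E|W|\le\mathcal S^{\rm post}+\nu\sqrt T.\tag{7}$$

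### Step II: Example 1

Take $\nu=0$. Then
$$r+\psi=3+\theta p_1+(3-\epsilon)p_2-\epsilon\|p\|^2.$$
The maximizer is $(\frac12,\frac52)$ when $\theta=0$ and $(\frac52,\frac52)$ when $\theta=5\epsilon$. At both points $D_1>D_2$, so $\nu=0$ certifies them.

Let $Y$ be the average price of the first product. Since $|W/T-(Y-p_1^*)|\le2\epsilon$, (7) gives $|\mathbb E_\theta Y-p_1^*|\le\mathcal S_1^{\rm ante}/T+2\epsilon$. By Lemma 4(a), the two means of $Y$ differ by at most $10\epsilon\sqrt T$. Thus
$$2\le2\mathcal S_1^{\rm ante}/T+4\epsilon+10\epsilon\sqrt T,$$
which proves (a).

### Step III: Example 2

Expanding the revenue gives
$$r=\text{const}+(2-\tfrac52\epsilon-\theta)z_1+z_2-z_1^2-(1-\epsilon)z_1z_2-z_2^2.$$
Take $z^*=(0,\theta_+/\epsilon)$ and $\nu=2\theta_+/\epsilon^2\in[0,1]$. At $z^*$ we have $D_1-D_2=\theta_+-\theta$. This is nonnegative and vanishes whenever $\nu>0$, so $\psi=\phi(D)$ at $z^*$.

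Since $\nabla\psi=-(\nu,1-\nu\epsilon)$ and $2z_2^*=\nu\epsilon$,
$$\nabla(r+\psi)(z^*)=\big(2-\tfrac52\epsilon-\theta-(1-\epsilon)z_2^*-\nu,\ 0\big).$$
The first entry is at least $1/2$ when $\epsilon\le1/10$, and $z_1\le0$ on $\mathcal P$. By concavity, $\nu$ certifies $z^*$, and $Q\ge\frac12\sum_t|z_{t,1}|$.

Let $Y=\frac1T\sum_tz_{t,2}$. Then
$$W=\nu\sum_tz_{t,1}+(1-\nu\epsilon)\,T\,(Y-z_2^*).$$
By (7), for every $|\theta|\le\epsilon^2/2=1/(2\sqrt T)$,
$$|\mathbb E_\theta Y-\theta_+/\epsilon|\le\frac{|\mathbb E_\theta W|+2\mathbb E_\theta Q}{0.9\,T}\le\frac{6\mathcal S_2^{\rm ante}}T.$$
Here $I=T$ always. Lemma 4(b), with $n=T$ and $\lambda=1/\epsilon$, shows that the left side is at least $cT^{-1/4}/\log T$ for some $\theta$. This proves (b).

### Step IV: Example 4

Write $S=\mathcal S_4^{\rm ante}$ and $u=D(p)-s_0=-(1-\theta)z$. Direct expansion gives
$$r+\sigma u=\text{const}-\frac{(u-u^*)^2}{1-\theta},\qquad u^*=-\theta s_0/2\in\{0,\eta\}.$$
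We can also write $\phi(s_0+u)=\phi(s_0)+\sigma u-\chi(u)$. The function $\chi$ vanishes on $[0,\eta]$. The drops in slope at the two ends of this interval give
$$\chi(u)\ge\delta\,\mathrm{dist}(u,[0,\eta]),\qquad\delta=\frac1{(j+1)(j+2)}\ge\frac c{\log^2T}.$$
Hence $u^*$ is optimal. The optimal price tends to $1$ as $T$ grows, so both instances are interior.

Let $u_t=D(p_t)-s_0$, $\bar u=\frac1T\sum_td_t-s_0$ and $Q=\sum_t(u_t-u^*)^2/(1-\theta)$. Then
$$\mathbb EU=\mathbb EQ+\sigma T(\mathbb E\bar u-u^*),\qquad\mathbb EV=T\,\mathbb E\chi(\bar u)-\sigma T(\mathbb E\bar u-u^*).$$
Since $\sigma\ge1/2$, we obtain $\mathbb EQ+T\,\mathbb E\chi(\bar u)\le2S$ and $|\mathbb E\bar u-u^*|\le2S/T$.

Let $Y$ be the projection of $\bar u$ onto $[0,\eta]$. In both instances, $|\mathbb EY-u^*|\le4S/(\delta T)$. When $\theta=0$ we have $I=Q$, so Lemma 4(a) bounds the total variation distance by $\eta\sqrt{2S}$. Comparing the two means of $Y$ gives
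$$\eta\le\frac{8S}{\delta T}+\eta^2\sqrt{2S}.$$
Thus $S\ge\delta\eta T/16$ or $S\ge1/(8\eta^2)$. Either bound proves (c).

### Step V: Example 3

Here
$$r+\psi=8+\big(2\theta-\nu(1-\theta)\big)z_1-(1-\theta)z_1^2+\nu z_2-z_2^2.$$
Take $\nu=2\theta_+/(2-\theta)$. The maximizer is
$$z_1^*=\frac\theta{1-\theta}-\frac\nu2,\qquad z_2^*=\frac\nu2=\frac{\theta_+}{2-\theta}.$$
At $z^*$ we have $D_1\ge D_2$ if $\theta\le0$, and $D_1=D_2$ if $\theta>0$. So $\nu$ certifies $z^*$. Moreover,
$$|z_1^*|,|z_2^*|\le|\theta|,\qquad\nu\le2|\theta|,\qquad0\le z_2^*-\theta_+/2\le\theta^2.\tag{8}$$
In particular, every instance is interior.

Let $Y=\frac1T\sum_tz_{t,2}$ and $y=\frac1T\sum_t(z_t-z^*)$, so that $y_2=Y-z_2^*$. Then
$$Q=\sum_t\big[(1-\theta)(z_{t,1}-z_1^*)^2+(z_{t,2}-z_2^*)^2\big]\ge T\big[(1-\theta)y_1^2+y_2^2\big],$$
and $W/T=y_2+\nu[(1-\theta)y_1-y_2]$. Using $\nu|y_i|\le y_i^2+\nu^2/4$, we get $|y_2-W/T|\le Q/T+2\theta^2$. Together with (7), this yields
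$$|\mathbb E_\theta Y-z_2^*|\le3\mathcal S_3^{\rm ante}/T+2\theta^2,\tag{9}$$
$$\mathbb E_\theta|Y-z_2^*|\le3\mathcal S_3^{\rm post}/T+2|\theta|/\sqrt T+2\theta^2,\tag{10}$$
$$\mathbb E_\theta(Y-z_2^*)^2\le\mathcal R_3/T.\tag{11}$$

Compare $\theta=0$ with $\theta=\omega:=1/(32\sqrt{1+\mathcal R_3})$. We have $\mathbb E_0I\le\mathbb E_0Q\le\mathcal R_3$. By Lemma 4(a), the measure $\min\{\mathbb P_0,\mathbb P_\omega\}$ has mass at least $1/2$. The two values of $z_2^*$ differ by at least $\omega/2$. Integrating against this measure gives
$$\mathbb E_0|Y|+\mathbb E_\omega|Y-z_2^*|\ge\omega/4,\qquad\mathbb E_0Y^2+\mathbb E_\omega(Y-z_2^*)^2\ge\omega^2/16.$$

The second inequality and (11) give $\mathcal R_3\ge c\sqrt T$. For $T\ge1024$, the first inequality and (10) give $\mathcal S_3^{\rm post}\ge T\omega/48\ge cT/\sqrt{\mathcal R_3}$. The remaining claims in (d) follow from $\mathcal R\le2\mathcal S^{\rm ante}\le2\mathcal S^{\rm post}$. ∎

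## EC.5. Proofs of Theorem 3 and Corollary 1

We keep the notation of Step V above. Put $n=8H$ and consider $|\theta|\le1/(2\sqrt n)$. Theorem 2(d) gives $S\ge c\sqrt T$. Hence $n\le T$ and $1/n\le CS/T$.

### Step I: The Information Must Sometimes Be Large

By (8), (9) and (11),
$$|\mathbb E_\theta Y-\theta_+/2|\le CS/T,\qquad\mathbb E_\theta Y^2\le CS/T.$$
The Cauchy–Schwarz inequality then gives
$$\big|\mathbb E_\theta[Y\mathbf 1\{I\le n\}]-\theta_+/2\big|\le\frac{CS}T+C\sqrt{\frac ST\,\mathbb P_\theta(I>n)}.$$
By Lemma 4(b), the left side is at least $c/(\sqrt n\log T)$ for some $\theta$. The upper bound on $H$ says that $S/T\le\sqrt{8c_1}/(\sqrt n\log T)$. For small $c_1$, the first term on the right is therefore at most half of this lower bound. For this $\theta$,
$$\mathbb P_\theta(I>n)\ge\frac{cT}{SH\log^2T},\qquad\text{and}\qquad\frac T{SH\log^2T}\ge\frac S{c_1T}\ge\frac c{\sqrt T}.\tag{12}$$

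### Step II: Large Information Implies a Large Loss

Suppose that $I>n$. Since $n^2\ge T$,
$$\sum_t(z_{t,1}-z_1^*)^2\ge\frac I2-T\theta^2\ge\frac n2-\frac T{4n}\ge\frac n4.$$
Thus $Q\ge7n/32$. By (6) and $\nu\le1/\sqrt n$, we have $U+V\ge n/8=H$ unless $\Xi\ge3n^{3/2}/32$.

Since $n^{3/2}\ge T^{3/4}$, the Azuma–Hoeffding inequality bounds the probability of this exception by $e^{-c\sqrt T}$. This is negligible compared with (12), and Theorem 3 follows. ∎

### Proof of Corollary 1

The hypothesis contradicts the conclusion of Theorem 3. So $H>c_1(T/(S\log T))^2$, which is the first claim.

Example 3 satisfies the assumptions of Chen et al. (2022). The proof of their Theorem 1 (Steps I–V of their E-Companion) shows that their policy has $U+V\le\widetilde O(\sqrt T)$ on an event of probability $1-O(1/T)$, with constants depending only on the network. Taking $H=\widetilde O(\sqrt T)$ proves the second claim. ∎
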